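# BOUND IMPROVING SEQUENCES: A CONVERGENCE CRITERION ON COMPACT SETS AND THE ITERATION EXPONENT FOR A CLASS OF RANDOM 0-1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bound improving sequence algorithm is known to reach the optimal value when the objective takes finitely many values and its level sets satisfy a condition (A). We show that, for continuous data on any compact set, (A) alone is necessary and sufficient for convergence from every initial bound. We then study 0-1 linear programs with $n$ variables, independent identically distributed log-concave columns, and a fixed number $m\ge2$ of constraints whose limiting multipliers are positive. For these programs the unmodified algorithm takes $n^{m-1+o(1)}$ iterations with high probability. No method that proceeds only by excluding intervals of objective values through Lagrangean or surrogate duals has a smaller exponent on them.

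## 1. INTRODUCTION

This paper strengthens the convergence theorem of Bárcia and Coelho (1987, Theorems 7 and 9) for the bound improving sequence algorithm (BISA). The algorithm itself is left unchanged. Their theorem needs a finite set of objective values, and their argument bounds the number of iterations only through the size of that set, which may be $2^n$ for $n$ binary variables.

In section 2 we identify the limit of the sequence for continuous data on an arbitrary compact set, which removes the finiteness hypothesis from the convergence statement. Under the original hypotheses we also bound the number of iterations through the near-minimizers of a single Lagrangean. Section 3 contains the main result. It concerns random 0-1 linear programs with log-concave columns and a fixed number $m\ge 2$ of constraints with positive limiting multipliers. With high probability BISA takes $n^{m-1+o(1)}$ iterations, and for $0<s\le m-1$ its first $n^s$ iterations close a fraction $((1+s)/m)^2+o(1)$ of the duality gap. Section 4 comments on the scope of these results.

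## 2. BOUND IMPROVING SEQUENCES FOR NONLINEAR PROBLEMS ON COMPACT SETS

BISA is due to Bárcia (1984, 1985). It was extended to nonlinear problems by Bárcia and Coelho (1987), revised by Bárcia and Holm (1988), and combined with surrogate duality by Bárcia and Paixão (1988). Li, Wang and Sun (2007) gave a related finite method, with objective level cuts, for separable and polynomial integer programs. To our knowledge, none of these works treats an infinite set of objective values or gives an average-case iteration count.

Consider a feasible problem

$$z^*=\min\{f(x):\ g(x)\le 0,\ x\in X\},\tag{P}$$

where $X$ is a compact subset of $R^n$ and $f:X\to R$, $g:X\to R^m$ are continuous. Starting from $l_0\le z^*$, BISA computes

$$l_{k+1}=F(l_k),\qquad F(l)=\sup_{u\ge0}\ \min\{f(x)+ug(x):\ f(x)\ge l,\ x\in X\}.\tag{1}$$

For $l\le z^*$ the function $F$ is nondecreasing and $l\le F(l)\le z^*$. We write $T$ for the number of indices $k$ with $l_k<z^*$.

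A *mixture* is a probability distribution $\mu$ on finitely many points of $X$. It is *admissible* if $E_\mu g\le0$. The classical primal form of the Lagrangean dual (Geoffrion, 1974; Magnanti, Shapiro and Wagner, 1976) reads

$$F(l)=\min\{E_\mu f:\ \mu\text{ admissible and supported on } f\ge l\}.\tag{2}$$

Indeed, the convex hull of the image of $\{x\in X:f(x)\ge l\}$ under $(f,g)$ is compact, so the minimax theorem applies. By Carathéodory's theorem, $m+2$ points suffice in (2).

Let $G(y)=\{g(x):x\in X,\ f(x)=y\}$. From (2),

$$F(y)=y\iff \operatorname{Conv}G(y)\text{ contains a nonpositive vector}.\tag{3}$$

Since no feasible point has value below $z^*$, the assumption of Bárcia and Coelho can be stated as follows.

**(A)** For every $y<z^*$, the set $\operatorname{Conv}G(y)$ contains no nonpositive vector.

**Theorem 1:** The sequence (1) converges to the least $y\in[l_0,z^*]$ for which $\operatorname{Conv}G(y)$ contains a nonpositive vector. Hence it converges to $z^*$ from every $l_0\le z^*$ if and only if (A) holds.

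**Proof:** Let $l$ be the limit. If $y\ge l_0$ is a fixed point of $F$, monotonicity gives $l_k\le y$ for all $k$. By (3), it remains to show that $\operatorname{Conv}G(l)$ contains a nonpositive vector.

Take an optimal mixture for $F(l_k)$ on $m+2$ points, and pass to a subsequence along which the points and weights converge. The limit mixture $\mu$ is admissible, is supported on $f\ge l$, and has $E_\mu f=\lim l_{k+1}=l$. It is therefore supported on $f=l$, and $E_\mu g$ is the required vector. ∎

Convergence need not be finite. For $X=[0,2]$, $f(x)=x$ and $g(x)=1-x^2$, one finds $1-F(l)=(1-l)/(2+l)$ on $[0,1]$.

We turn to the speed of convergence. Fix any $u\ge0$ and put

$$d=\min_{X}(f+ug),\qquad r(x)=f(x)+ug(x)-d\ge0 .$$

We call $r(x)$ the reduced cost of $x$. Every admissible mixture satisfies

$$E_\mu r\le E_\mu f-d.\tag{4}$$

It follows that the sequence moves geometrically between the values taken at points of small reduced cost. Such points were used to bound branch-and-bound trees by Dey, Dubey and Molinaro (2023).

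**Theorem 2:** Let $d\le y\le z^*$, $R>y-d$ and $\theta=1-(y-d)/R$. Suppose that $l\le v\le y$ and that no point with $r(x)\le R$ has $l\le f(x)<v$. Then

$$v-F(l)\le(1-\theta)(v-l).$$

**Proof:** We may assume $F(l)<v$. By (4) and Markov's inequality, an optimal mixture gives mass at most $1-\theta$ to the points with $r>R$. Its other points have $f\ge v$, and all its points have $f\ge l$. ∎

**Theorem 3:** Assume that (A) holds and that distinct values of $f$ on $X$ differ by at least $\sigma>0$. Let $R>z^*-d$ and $\theta=1-(z^*-d)/R$. Let $N$ be the number of values in $[l_0,z^*)$ taken by $f$ at points with $r(x)\le R$. Then, with $\ln^+=\max(0,\ln)$,

$$T\le (N+1)\Big(2+\frac1\theta\ln^+\frac{z^*-l_0}{\sigma}\Big).$$

**Proof:** Add $z^*$ to the $N$ values, and assign each $l_k<z^*$ to the least of them, $v$, with $v\ge l_k$. The iterates assigned to $v$ are consecutive. By Theorem 2 their distance to $v$ is multiplied by at most $1-\theta$ at each step. So at most $1+\theta^{-1}\ln^+((z^*-l_0)/\sigma)$ of them are at distance $\sigma$ or more.

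If $v-l_k<\sigma$, the cuts $f\ge l_k$ and $f\ge v$ define the same set, and $l_{k+1}=F(v)$. This exceeds $v$ when $v<z^*$, by (A) and (3), and equals $z^*$ otherwise. In both cases $l_k$ is the last iterate assigned to $v$. ∎

No polynomial bound is possible in the worst case. Minimize $\sum_j2^{j-1}x_j$ on $\{0,1\}^n$ subject to $2x_1+x_n=1$, written as two inequalities. Here (A) holds and $z^*=2^{n-1}$. For integers $0\le t\le z^*-2$, the even mixture of the points with values $t$ and $t+1$ is admissible. Thus $F(t)\le t+1/2$, and $l_0=0$ gives $T\ge2^{n-1}$.

## 3. RANDOM BINARY PROBLEMS

In this section we determine the growth of $T$ for

$$z^*=\min\{cx:\ Ax\le n\beta,\ x\in\{0,1\}^n\}.\tag{RP}$$

The subproblems in (1) are now 0-1 knapsack problems. The columns $(c_j,a_j)$ are independent copies of a vector $(c,a)$ with log-concave density $p$ on $R^{m+1}$. The number $m\ge2$, the density $p$ and the vector $\beta$ are fixed as $n\to\infty$. We assume that all limiting multipliers are positive:

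**(H)** There is a vector $u^*$ with positive entries such that $0<P(c+u^*a<0)<1$ and $\beta=E[a\,1_{\{c+u^*a<0\}}]$.

This holds for standard Gaussian columns when $\beta$ has negative entries and $|\beta|^2<1/(2\pi)$. It also holds for the multidimensional knapsack problem with $(-c,a)$ uniform on $[0,1]^{m+1}$ and $\beta_1=\dots=\beta_m\in(0,1/2)$.

For models of this kind, upper bounds of order $\ln^2n/n$ on the duality gap were proved by Dyer and Frieze (1989), Borst, Dadush, Huiberts and Tiwari (2023), and Borst, Dadush and Mikulincer (2023). Dey, Dubey and Molinaro (2023) showed that such bounds give branch-and-bound trees of polynomial size. From these works we take the ideas of conditioning on the dual optimum, of repairing a rounded solution with columns of small reduced cost through a second moment argument, and of counting the points of small reduced cost. An exact exponent requires sharp constants in these estimates, which we prove below. It also requires control of the exponentially many other points that may enter the mixtures in (2).

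We write "whp" for "with probability tending to one". For random quantities, $o(1)$ means convergence to zero in probability. The letter $C$ denotes large constants that do not depend on $n$.

We first record some properties of $p$. A log-concave density satisfies $p(\xi)\le Ce^{-|\xi|/C}$, and it is continuous and positive in the interior of its convex support. By (H) the hyperplane $c+u^*a=0$ meets this interior, so it meets the boundary in a set of $m$-dimensional measure zero. The same is true of nearby hyperplanes. Put $p_{u,t}(a)=p(t-ua,a)$. These facts and dominated convergence give the following.

**(a)** The density $\int p_{u,t}(a)\,da$ of $c+ua$ at $t$ is bounded for all $(u,t)$. It is continuous and positive near $(u^*,0)$.

**(b)** For $(u,t)$ near $(u^*,0)$, the density of $a$ given $c+ua=t$ is at most $Ce^{-|a|/C}$, and it is at least $1/C$ on a fixed ball.

**(c)** Let $h=\operatorname{sign}(c+ua)\,a$. Given $|c+ua|=t$, its density is proportional to $p_{u,t}(h)+p_{u,-t}(-h)$. Near $(u^*,0)$ this density is at most $Ce^{-|h|/C}$, and at least $1/C$ on a fixed ball and on its negative. Its mean tends to $0$ as $(u,t)\to(u^*,0)$.

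We also use a result of Bobkov and Chistyakov (2014).

**(d)** A sum of $k$ independent vectors in $R^m$, with densities bounded by $M$, has density at most $(e/k)^{m/2}M$.

The natural scale for the objective will be

$$\Lambda=\frac{3\ln^2n}{\pi^2\kappa n},\qquad \kappa=2\int p_{u^*,0}(a)\,da .$$

The ordinary dual function $\sum_j[\min(0,c_j+ua_j)-u\beta]$ is a sum of independent identically distributed concave functions with square integrable supergradients. By (H) their mean has zero gradient at $u^*$. Its Hessian there is $-\int aa^{\mathsf T}p_{u^*,0}(a)\,da$, which is negative definite. Under these conditions the maximizers over $R^m$ whp form a nonempty bounded set, and for any selected maximizer $u$ the sequence $\sqrt n(u-u^*)$ is bounded in probability (Niemiro, 1992).

Select a vertex $u$ of the set of maximizers. Whp its entries are positive, so its value $d$ is the ordinary Lagrangean bound, which here is the linear programming bound. We start BISA at $l_0=d$.

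Almost surely, $c_j+ua_j=0$ for exactly $m$ indices. They form a set $J$, and $A_J$ is nonsingular. Put $x^0_j=1$ if $c_j+ua_j<0$, and $x_j^0=0$ otherwise. The optimality of $u$ means that

$$g^0:=Ax^0-n\beta\in-A_J[0,1]^m .$$

We identify a binary point with the set $S$ of coordinates in which it differs from $x^0$. With $r_j=|c_j+ua_j|$ and $h_j=(1-2x^0_j)a_j$, we have

$$r(S)=\sum_{j\in S}r_j,\qquad g(S)=g^0+\sum_{j\in S}h_j,\qquad f(S)-d=r(S)-ug(S).\tag{5}$$

The following three estimates hold whp, for all sets $S\ne S'$ and all $t\ge0$:

$$|g(S)|\le C(|S|+m)\ln n,\tag{6}$$

$$|f(S)-f(S')|\ge n^{-3|S\triangle S'|},\tag{7}$$

$$\#\{j:r_j\le t\}\le C(nt+\ln n).\tag{8}$$

Estimate (6) follows from $\max_j|a_j|\le C\ln n$. Every nonempty signed sum of the $c_j$ has density at most $C$, so (7) fails with probability at most $C\sum_{k\ge1}(2n)^kn^{-3k}=o(1)$. For (8), fix a candidate set $J$ and its columns, which determine $u$. The other $r_j$ are independent with bounded density. Chernoff's bound at $t=1/n,2/n,\dots,1$ gives failure probability at most $n^{-m-1}$ when $C$ is large, and we sum over $J$.

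By (7) the level sets are singletons, so (A) holds. Taking $t=|S|/(4Cn)$ in (8) shows that, if $|S|\ge4C\ln n$, at least half the elements of $S$ have $r_j>t$. With a new constant,

$$|S|\le C\ln n\quad\text{or}\quad |S|^2\le Cn\,r(S).\tag{9}$$

In particular, the sets with $r(S)=O(\Lambda)$ have $O(\ln n)$ elements, all drawn from a common set of $O(\ln^2n)$ indices.

The *core data* consist of $u$, $g^0$, all the $r_j$, and those $h_j$ with $r_j\le\ln^3n/n$. Indices are relabelled so that $J$ comes first. These data determine the quantities (5) for all sets with $r(S)=O(\Lambda)$.

To remove the dependence caused by the choice of $J$, we introduce a *reference experiment* with a constant parameter $\omega$. Fix $u$ with $|u-u^*|\le\omega/\sqrt n$. For $j\le m$, fix $h_j$ with $|h_j|\le\omega$ and set $r_j=0$. Draw the other columns independently from $p$, and compute their $r_j$ and $h_j$ as above. Finally, draw $g^0$ independently and uniformly from the ball of radius $m\omega$ about the origin, and define $r$, $g$ and $f-d$ by (5).

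Estimates (8) and (9) hold whp in this experiment too. All our estimates for it are uniform in the fixed quantities, with constants that may depend on $\omega$.

**Theorem 4:** A property of the core data that holds whp in the reference experiment, for every $\omega$ and uniformly in the fixed quantities, holds whp for (RP).

**Proof:** Fix a candidate set $J$, and define $u$, $x^0$ and $g^0$ from its columns. The substitution $c_j=-ua_j$ shows that $(u,A_J)$ has density

$$|\det A_J|\prod_{j\in J}p(-ua_j,a_j)\le C|\det A_J|\prod_{j\in J}e^{-|a_j|/C}.$$

The other columns are independent of $(u,A_J)$. We restrict $u$ to the ball $|u-u^*|\le\omega/\sqrt n$, whose volume is $C\omega^mn^{-m/2}$.

Condition on $(u,A_J)$, on all the numbers $c_j+ua_j$, and on the columns with $r_j\le\ln^3n/n$. Fix a small $t_0>0$. By (a), except with probability $e^{-n/C}$, at least $n/C$ of these numbers lie in $[-2t_0,-t_0]$. The corresponding $a_j$ are independent summands of $g^0$ and have not been exposed. By (b) and (d), $g^0$ has conditional density at most $Cn^{-m/2}$.

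If $J$ is the selected set, $g^0$ lies in a parallelepiped of volume $|\det A_J|$. So the probability that $J$ is selected, $u$ is in the ball, and $\max_J|a_j|>\omega$ is at most

$$e^{-n/C}+Cn^{-m}\,\omega^m\int_{\max|a_j|>\omega}(\det A_J)^2\prod_{j\in J}e^{-|a_j|/C}\,dA_J .$$

The coefficient of $n^{-m}$ tends to zero as $\omega\to\infty$.

If instead $\max_J|a_j|\le\omega$, then $|g^0|\le m\omega$. By the same density bounds, the probability of this case together with failure of the property is at most $e^{-n/C}+C_\omega n^{-m}\varepsilon_n$. Here $\varepsilon_n\to0$ bounds the failure probability in the reference experiment.

Sum over the at most $n^m$ sets $J$. Let $n\to\infty$, and then $\omega\to\infty$. ∎

The next count uses the exponential tilting familiar from partitions of an integer into distinct parts.

**Theorem 5:** In the reference experiment, for fixed $\alpha>0$, the number of sets with $r(S)\le\alpha^2\Lambda$ is $n^{\alpha+o(1)}$.

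**Proof:** Put $\tau=\ln n/(2\alpha\Lambda)$, which is of order $n/\ln n$, and let

$$\psi_0=\sum_j\ln(1+e^{-\tau r_j}),\qquad \psi_1=\sum_j\frac{\tau r_j}{1+e^{\tau r_j}},\qquad \psi_2=\sum_j(\tau r_j)^2e^{-\tau r_j}.$$

The first $m$ indices contribute $O(1)$. By (a), the density of each other $r_j$ is bounded and is $\kappa+o(1)$ at arguments tending to zero. Both $\ln(1+e^{-t})$ and $t/(1+e^t)$ have integral $\pi^2/12$ on $(0,\infty)$. Hence $\psi_0$ and $\psi_1$ have mean

$$(1+o(1))\frac{\kappa n\pi^2}{12\tau}=\Big(\frac\alpha2+o(1)\Big)\ln n .$$

Their variances, and the mean of $\psi_2$, are $O(n/\tau)=O(\ln n)$. Thus $\psi_0$ and $\psi_1$ equal $(\alpha/2+o(1))\ln n$, and $\psi_2=o(\ln^2n)$.

Since $e^{\psi_0}=\sum_Se^{-\tau r(S)}$, the number of sets is at most $\exp(\tau\alpha^2\Lambda+\psi_0)=n^{\alpha+o(1)}$.

Conversely, draw $S$ with probability $e^{-\tau r(S)-\psi_0}$. Its elements are chosen independently, so $\tau r(S)$ has mean $\psi_1$ and variance at most $\psi_2$. By Chebyshev's inequality, at least half the mass lies on sets with $r(S)=(\alpha^2+o(1))\Lambda$. Each of them has mass $n^{-\alpha+o(1)}$, so there are at least $n^{\alpha-o(1)}$ of them. Apply this with parameters slightly below $\alpha$. ∎

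Let $\Pi:R^m\to R^{m-1}$ be the orthogonal projection along $u$, written in orthonormal coordinates.

**Theorem 6:** Let $V(S)$ denote either $g(S)$ or $(f(S)-d,\Pi g(S))$. Fix $0<\alpha<\alpha'$. Let $Q$ be a measurable subset of a fixed bounded region of $R^m$, with volume $q\ge n^{-\alpha}$. In the reference experiment, with probability tending to one uniformly in $Q$, some $S$ has $r(S)\le\alpha'^2\Lambda$ and $V(S)\in Q$.

**Proof:** By (5), $V(S)=V(\emptyset)+\sum_{j\in S}v_j$, where $V(\emptyset)$ is bounded and $v_j$ is $h_j$ or $(r_j-uh_j,\Pi h_j)$. The map $h\mapsto(-uh,\Pi h)$ and its inverse are bounded.

Condition on $g^0$ and the $r_j$. By (c), the vectors $v_j$ with $j>m$ and $r_j\le\ln^3n/n$ are independent, with bounded densities, bounded second moments and means $o(1)$. The sum of any two of them has density at least $1/C$ on a ball of fixed radius $\rho$ about the origin.

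Fix $\alpha_1\in(\alpha,\alpha')$ and a small $\delta>0$. Reserve the $K=4\lfloor\delta\ln n\rfloor$ indices $j>m$ with smallest $r_j$. If $4\delta<\kappa$, whp they all have $r_j\le\ln n/n$. For small $\delta$ their total reduced cost is then at most $(\alpha'^2-\alpha_1^2)\Lambda$. By Theorem 5, again for small $\delta$, at least

$$2^{-K-m}n^{\alpha_1-o(1)}\ge n^{\alpha+2\delta}$$

sets with $r(S)\le\alpha_1^2\Lambda$ avoid both the reserved indices and the first $m$ indices.

Put $\lambda=\ln\ln n$. Choose greedily a subfamily whose pairwise Hamming distances are at least $\ln n/\lambda^2$. Only $O(\ln^2n)$ indices are involved, so this loses a factor $n^{o(1)}$. The conditional means of the $V(S)$ have norm $o(\ln n)$. At a further polylogarithmic loss, we may assume that they all lie within distance $1$ of a point $z_0$ with $|z_0|=o(\ln n)$. We are left with a family of $M\ge n^{\alpha+\delta}$ sets, chosen without exposing the $v_j$.

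Each set has $O(\ln n)$ elements. By Chebyshev's and Markov's inequalities, whp at least half of them satisfy $|V(S)-z_0|\le\lambda\sqrt{\ln n}$. Let $\varphi(t)$ count the sets that satisfy this inequality and have $t+V(S)\in Q$. Then $\int\varphi\ge qM/2$ whp.

For distinct members of the family, (d) bounds the density of $V(S)-V(S')$ by $C(\lambda^2/\ln n)^{m/2}$. Therefore

$$E\int\varphi^2\le qM+Cq^2M^2(\lambda^2/\ln n)^{m/2}.$$

Since $qM\ge n^\delta$, whp $\int\varphi^2\le\lambda q^2M^2(\lambda^2/\ln n)^{m/2}$. By the Cauchy–Schwarz inequality, $U=\{\varphi>0\}$ has volume at least $(\ln n)^{m/2}/(4\lambda^{m+1})$. Moreover, $U$ lies within distance $O(\lambda\sqrt{\ln n})$ of $-z_0$. Hence some ball of radius $\rho/2$, with centre $z$ of norm $o(\ln n)$, contains a part of $U$ of volume at least $\lambda^{-2m-1}/C$.

It remains to reach $U$ with a sum of reserved vectors, which are independent of $U$. Group them into $K/2$ pairs and start from $t=0$. Examine the first $K/4$ pairs in turn. While $|t-z|>\rho/2$, add the sum of the pair to $t$ if it lies within $\rho/4$ of the vector of length $\rho/2$ pointing from $t$ to $z$. This has conditional probability at least $1/C$ and reduces $|t-z|$ by at least $\rho/4$. Since $|z|=o(K)$, whp we end with $|t-z|\le\rho/2$.

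Each of the remaining $K/4$ pairs, independently, carries this $t$ into $U$ with probability at least $\lambda^{-2m-1}/C$. Whp one of them does. The pairs used, together with a suitable member of the family, form the required set. ∎

We can now locate the optimal value.

**Theorem 7:** Under (H), problem (RP) is feasible whp and $z^*-d=(m^2+o(1))\Lambda$.

**Proof:** Fix $\alpha>m$ and apply Theorem 6 with $V=g$ and $Q=[-1/n,0]^m$. By (5), this gives a feasible set with $f(S)-d\le\alpha^2\Lambda+O(1/n)$.

Now fix $0<\alpha<m$. For a feasible set, both $r(S)$ and $-ug(S)$ are nonnegative. If $f(S)-d\le\alpha^2\Lambda$, it follows that $r(S)\le\alpha^2\Lambda$ and $|g(S)|=O(\Lambda)$. In the reference experiment the latter event has probability $O(\Lambda^m)$ over the choice of $g^0$. By Theorem 5 there are $n^{\alpha+o(1)}$ candidates, so whp none succeeds.

Both statements concern only the core data, and Theorem 4 applies. ∎

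Call an interval *excludable* if no admissible mixture is supported on points whose objective values lie in it. By (2), each interval $[l_k,l_{k+1})$ is excludable. More generally, suppose that a Lagrangean or surrogate relaxation over $\{x\in X:l\le f(x)\le l''\}$, with multiplier $u'\ge0$, proves the bound $l'\le l''$. Then $u'g(x)>0$ whenever $l\le f(x)<l'$, so $[l,l')$ is excludable. The next lower bound therefore also covers surrogate duals and two-sided level cuts.

**Theorem 8:** Assume (H) and fix $1<\alpha<\alpha'$. Whp, every cover of $[d,d+\alpha'^2\Lambda)$ by excludable intervals has at least $n^{\alpha-1}$ members.

**Proof:** Fix $\alpha_1\in(\alpha,\alpha')$. Put $I=[d+\alpha_1^2\Lambda,d+\alpha'^2\Lambda)$ and $\eta=n^{-\alpha}$. Choose unit cubes $Q_1,\dots,Q_m$ in $R^{m-1}$ such that any $m$ points, one from each cube, have $0$ in their convex hull. Cubes about the vertices of a large regular simplex centred at $0$ will do.

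Call $l\in I$ *blocked* if there are sets $S_1,\dots,S_m$ with

$$r(S_i)\le\alpha_1^2\Lambda,\qquad l\le f(S_i)\le l+\eta,\qquad \Pi g(S_i)\in Q_i .$$

By Theorem 6, in the reference experiment each value of $l-d$ gives a blocked point with probability $1-o(1)$, uniformly. Fubini's theorem and Markov's inequality show that whp the blocked points have measure at least $|I|/2$. By Theorem 4 the same holds for (RP).

Let $l$ be blocked. By (5), $ug(S_i)\le0$ for each $i$. Some mixture $\mu$ of the $S_i$ has $\Pi E_\mu g=0$, so $E_\mu g$ is a nonpositive multiple of $u$. This mixture is admissible. Hence no excludable interval contains $[l,l+\eta]$.

It follows that the blocked points of an excludable interval have measure at most $\eta$. A cover therefore needs at least $|I|/(2\eta)\ge n^{\alpha-1}$ members, for large $n$. ∎

For the upper bound, Theorem 3 with the spacing given by (7) would lose a factor of about $n$. We avoid this loss by showing that a point is passed quickly unless $g$ is very small there. Put

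$$W(S)=\min\{n,\ 1+1/|g(S)|\}.$$

**Theorem 9:** Assume (H) and fix $\alpha>0$. Whp the following holds for every $S_0$ with $r(S_0)\le\alpha^2\Lambda$ and $v=f(S_0)\in[d,z^*)$:

$$0\le v-l\le\exp(-W(S_0)\ln^6n)\quad\Longrightarrow\quad F(l)>v .$$

**Proof:** We work on the event that (6)–(9) hold and $z^*-d=O(\Lambda)$. Let $\gamma=|g(S_0)|$.

If $\gamma\le\ln^3n/n$, then $v-l<n^{-3n}$. By (7) there is no objective value in $[l,v)$, so $F(l)=F(v)>v$.

Let $\gamma>\ln^3n/n$. By (5), $|ug(S_0)|=O(\Lambda)=o(\gamma)$. The entries of $u$ are bounded above and away from zero, so $g_i(S_0)\ge\gamma/C$ for some $i$. Put $k=\lceil(1+1/\gamma)\ln^4n\rceil$. For large $n$ we have $|S_0|\le k$ and $v-l\le n^{-7k}$.

Suppose that $F(l)\le v$, and let $\mu$ be an optimal mixture. It is supported on $f\ge v-n^{-7k}$ and has $E_\mu f\le v$. Thus $E_\mu|f-v|\le2n^{-7k}$.

By (7), the sets $S\ne S_0$ with $|S|\le k$ satisfy $|f(S)-v|\ge n^{-6k}$. Their total mass is therefore at most $2n^{-k}$. By (6) they contribute $o(\gamma)$ to $E_\mu|g|$.

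For the sets with $|S|>k$, (9) and (4) give

$$E_\mu\big[|S|^2\,1_{\{|S|>k\}}\big]\le Cn\,E_\mu r=O(\ln^2n).$$

Their mass is $O(\ln^2n/k^2)=o(1)$. By (6) they contribute $O(\ln^3n/k)=o(\gamma)$ to $E_\mu|g|$.

So $S_0$ has mass $1-o(1)$, and $E_\mu g_i\ge\gamma/C-o(\gamma)>0$. This contradicts admissibility. ∎

The main result now follows.

**Theorem 10:** Let the columns of (RP) be independent with a common log-concave density, let $m\ge2$ be fixed, and assume (H). Start (1) at the linear programming bound $d$. Then, in probability,

$$\frac{\ln T}{\ln n}\longrightarrow m-1 .$$

Moreover, for fixed $0<s\le m-1$ and $k=\lceil n^s\rceil$, in probability,

$$\frac{l_k-d}{z^*-d}\longrightarrow\Big(\frac{1+s}{m}\Big)^2 .$$

**Proof:** The first $k$ iterations cover $[d,l_k)$ by $k$ excludable intervals. Theorems 7 and 8, with $\alpha<\alpha'<m$ close to $m$, give $T\ge n^{m-1-o(1)}$. Theorem 8, with $1+s<\alpha<\alpha'$ close to $1+s$, gives

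$$l_{\lceil n^s\rceil}-d\le((1+s)^2+o(1))\Lambda .\tag{10}$$

For the opposite bounds, fix $1<\alpha<\alpha'$ and put

$$R=\alpha'^2\Lambda,\qquad y=\min\{z^*,d+\alpha^2\Lambda\}.$$

Theorem 2 applies with $\theta\ge1-\alpha^2/\alpha'^2>0$. Let $\mathcal S$ be the family of sets with $r(S)\le R$ and $d\le f(S)<y$. Assign each $l_k<y$ to the least element of $f(\mathcal S)\cup\{y\}$ that is at least $l_k$.

Whp $y-d<1$. By Theorems 2 and 9, at most $2+\theta^{-1}W(S)\ln^6n$ iterates are assigned to $f(S)$, for each $S\in\mathcal S$. By (5), every such set has $|ug(S)|\le R$. The number of iterates assigned to $f(\mathcal S)$ is thus $O(Z\ln^6n)$, where

$$Z=\sum_{S:\ r(S)\le R}W(S)\,1_{\{|ug(S)|\le R\}} .$$

The sum $Z$ depends only on the core data. In the reference experiment, condition on everything except $g^0$. Then $g(S)$ is uniform on a ball of radius $m\omega$. Integrate first in the direction of $u$, and use $|g|\ge|\Pi g|$. Each term of $Z$ has conditional mean at most

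$$CR\int_B\min\{n,1+1/|t|\}\,dt=O(R\ln n),$$

where $B$ is a ball of radius $m\omega$ in $R^{m-1}$. The last estimate uses $m\ge2$. Theorem 5 and Markov's inequality give $Z\le n^{\alpha'-1+o(1)}$, and Theorem 4 transfers this bound to (RP). So at most $n^{\alpha'-1+o(1)}$ iterates are assigned to $f(\mathcal S)$.

Take $\alpha>m$. Then $y=z^*$ whp. By Theorem 2, $O(n\ln n)$ further iterations bring the sequence closer than $n^{-3n}$ to $z^*$. By (7) the next iterate equals $z^*$. Letting $\alpha'$ decrease to $m$, and using $m\ge2$, we obtain $T\le n^{m-1+o(1)}$.

Finally, take $1<\alpha<\alpha'<1+s$. Then $y=d+\alpha^2\Lambda$ whp, and $O(\ln n)$ further iterations bring the sequence to at least $y-1/n$. Whp the total is less than $n^s$. Since $1/n=o(\Lambda)$, letting $\alpha$ increase to $1+s$ gives the reverse of (10). Dividing by the gap in Theorem 7 completes the proof. ∎

## 4. CONCLUSIONS

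For continuous data on a compact set, assumption (A) is exactly what BISA needs in order to converge to the optimal value from every initial bound. For the random 0-1 programs of section 3, the exponential iteration bound that comes from the original convergence proof is replaced by the sharp count $n^{m-1+o(1)}$. By Theorems 7 and 8, surrogate duals and two-sided objective cuts cannot by themselves lower this exponent.

These results count Lagrangean duals, and they do not bound the time needed to solve each one. The sharp count is proved only for linear 0-1 data with log-concave columns satisfying (H), and for fixed $m\ge2$. Random nonlinear data and a growing number of constraints are not treated here.
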